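# The Range of the Optimal Bandwidth for Distribution Function Estimation under Association

Claude

*Autonomous unpublished manuscript*

Key Words: association; kernel estimator; optimal bandwidth; ties; discrepancy.

## Abstract

We locate the bandwidth that minimizes the mean integrated square error of the kernel distribution function estimator for a stationary associated sequence. If the cube roots of the covariances are summable, it is asymptotic to the bandwidth for independent data times the cube root of the expected number of observations equal to a given one. If the covariances are $O(k^{-a})$, $1<a<3$, it is $O(n^{-a/(2a+3)})$, and this order is attained. For compactly supported data and, for instance, the Gaussian kernel, it is never of smaller order than $n^{-1/2}$. This exponent is also sharp, because positively associated samples can be much more evenly spread than independent ones.

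## 1. Introduction and Assumptions

For independent data, smoothing the empirical distribution function with bandwidth $h$ saves a variance of order $h/n$ and costs a squared bias of order $h^4$. The best bandwidth is therefore of order $n^{-1/3}$; see Azzalini (1981) and Jones (1990).

Positively dependent data were treated by Cai and Roussas (1998) and, for $p$-dimensional marginals, by Azevedo and Oliveira (n.d.). They work with the pointwise error and assume smooth joint distribution functions. Writing $c_k$ for the covariance at lag $k$, they arrive at the rate $n^{-1}$ when $\sum kc_k^{1/3}<\infty$, and at $n^{-1/3}$ under a different covariance condition. The first rate comes from balancing a term of order $h$ against a remainder $O(nh^2)$. This optimizes a bound on the error, and it leaves a question open: **where can the true minimizer lie when the data are associated?** We answer it for the integrated error.

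- If $\sum c_k^{1/3}<\infty$, the order is always $n^{-1/3}$, and dependence enters the constant only through exact ties (Theorem 5). No joint smoothness is needed.
- The summability condition cannot be replaced by $c_k=O(k^{-3})$. Theorems 7 and 9 give the largest possible order when $c_k=O(k^{-a})$, for each $1<a\le3$.
- For compactly supported data and a standard class of kernels, the smallest possible order is $n^{-1/2}$, up to a factor $n^{o(1)}$ and along a subsequence (Theorem 10). In particular, the order $n^{-1}$ does not occur.

Bandwidth choice under long memory was studied in other settings by Hall et al. (1995) and Estévez and Vieu (2003). Sköld and Roberts (2003) showed that repeated values affect the bandwidth in density estimation from Metropolis–Hastings output.

**Definition 1 (Esary et al. (1967))** *A family of random variables is associated if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.*

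Independent variables are associated. Association is preserved by nondecreasing maps, independent unions and limits in distribution.

Let $F$ be the marginal distribution function of $\{X_k\}_{k\in\mathbb Z}$, and put $c_k=\operatorname{Cov}(X_0,X_k)$. Given a distribution function $U$, let
$$\widehat F_{n,h}(x)=\frac1n\sum_{k=1}^nU\Big(\frac{x-X_k}{h}\Big),\qquad \mathrm{MISE}_n(h)=\mathbb E\int(\widehat F_{n,h}-F)^2\,dx,$$
where $\widehat F_{n,0}=F_n$ is the empirical distribution function. We write $h_n$ for any minimizer of $\mathrm{MISE}_n$ on $[0,\infty)$. Let $T,T'$ be independent with distribution function $U$ and characteristic function $\psi$, and put $S=|T-T'|$.

**Assumptions**

(C1) The sequence is strictly stationary, associated and square integrable, and $F$ has an absolutely continuous density $f$ with $f,f'\in L^2$.

(C2) $T$ has a bounded density, mean zero and finite variance $\sigma^2$.

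(C3) $|\psi|$ is nonincreasing on $[0,\infty)$.

(C4) $\sum_kc_k^{1/3}<\infty$.

**Remark 2** *Assumptions (C1) and (C2) are in force throughout. Assumption (C3) holds for the Gaussian, logistic and Laplace kernels. It is needed only for the lower bounds of Sections 4 and 5.*

We shall use the constants
$$b=\int f^2,\qquad \beta=\frac{\sigma^4}{4}\int (f')^2,\qquad \kappa=\frac{\mathbb ES}{2},\qquad \theta=\sum_{k\in\mathbb Z}P(X_0=X_k).$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2. A Covariance Inequality

For associated $X,Y$ with distribution function $F$, put $H(x,y)=P(X\le x,Y\le y)-F(x)F(y)\ge0$ and
$$R(s)=\int\big(H(x,x+s)+H(x+s,x)\big)\,dx,\qquad s\ge0.$$
Hoeffding's identity gives $\int_0^\infty R=\operatorname{Cov}(X,Y)$. Pointwise estimates of $H$ by the covariance are a standard tool; see Roussas (1995) and Demichev (2014). Here we need to control the slope of $R$.

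**Lemma 3** *Let $\ell=(3\operatorname{Cov}(X,Y)/b)^{1/3}$. For every $s\ge0$,*
$$0\le R(s)\le b\ell^2,\qquad |R(0)-R(s)|\le2b\ell s.$$
*Moreover, $(R(0)-R(s))/s\to P(X=Y)$ as $s\downarrow0$. In particular,*
$$P(X=Y)^3\le24\,b^2\operatorname{Cov}(X,Y).\tag{1}$$

**Proof:** Let $X'$ be an independent copy of $X$. Put $A(s)=\mathbb E(s-|X-Y|)_+$ and $A^\circ(s)=\mathbb E(s-|X-X'|)_+$. Then
$$R(0)-R(s)=\int\operatorname{Cov}\big(1_{(x,x+s]}(X),1_{(x,x+s]}(Y)\big)\,dx=A(s)-A^\circ(s).\tag{2}$$
The density of $|X-X'|$ is at most $2b$, so $bs^2-A^\circ(s)$ is nonnegative and convex. Since $A$ is convex, $R(s)-bs^2$ is concave.

Fix $s$ and let $\lambda=(R(s)/b)^{1/2}$. The function $t\mapsto R(s+t)-b(\lambda-t)^2$ is concave, vanishes at $0$ and is nonnegative at $\lambda$. It is therefore nonnegative on $[0,\lambda]$. Integrating gives $\operatorname{Cov}(X,Y)\ge b\lambda^3/3$, that is, $R(s)\le b\ell^2$.

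This also proves the second bound when $s\ge\ell$. By (2), $A(\ell)\le2b\ell^2$, so convexity gives $A(s)\le2b\ell s$ for $s<\ell$. In that range $A^\circ(s)\le b\ell s$, and the second bound follows again. Finally, $A(s)/s\to P(X=Y)$ and $A^\circ(s)/s\to0$. ■

Write $H_k,R_k,\ell_k$ for these quantities when $(X,Y)=(X_0,X_k)$. Split $\mathrm{MISE}_n$ into the integrated variance $\mathrm{IV}_n$ and the integrated squared bias $\mathrm{IB}$. Since $\widehat F_{n,h}(x)$ is the average of $F_n(x-hT)$ over $T$,
$$\mathrm{IV}_n(h)=\frac1{2n}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\mathbb ER_k(hS).\tag{3}$$
Let $\varphi,\varphi_n$ be the characteristic functions of $F,F_n$. As in the independent case (see Chacón et al. (2014)), Parseval's identity gives
$$\mathrm{IV}_n(h)=\int|\psi(ht)|^2\operatorname{Var}\varphi_n(t)\frac{dt}{2\pi t^2},\qquad \mathrm{IB}(h)=\int|1-\psi(ht)|^2|\varphi(t)|^2\frac{dt}{2\pi t^2}.\tag{4}$$

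**Lemma 4** *We have $\mathrm{IB}(h)\le\beta h^4$, and $\mathrm{IB}(h)\sim\beta h^4$ as $h\to0$. A minimizer $h_n$ exists, and $h_n\to0$ if $c_k\to0$.*

**Proof:** The first two claims follow from $|1-\psi(t)|\le\sigma^2t^2/2$ and dominated convergence. Both functions in (4) are continuous. Also $\mathrm{IB}$ is positive on $(0,\infty)$, and it tends to infinity by Fatou's lemma. This gives existence. If $c_k\to0$, then $\mathrm{IB}(h_n)\le\mathrm{IV}_n(0)\to0$ by (3) and Lemma 3. ■

## 3. Ties and the Optimal Bandwidth

**Theorem 5** *Suppose (C4) holds. Then $1\le\theta<\infty$ and, as $n\to\infty$ and $h\to0$ in any manner,*
$$\mathrm{MISE}_n(h)=\mathrm{MISE}_n(0)-(\kappa\theta+o(1))\frac hn+(\beta+o(1))h^4.$$
*Consequently,*
$$h_n\sim\Big(\frac{\kappa\,\theta}{4\beta n}\Big)^{1/3}.$$

**Proof:** By (1), $\theta$ is finite. By Lemma 3, $(R_k(0)-R_k(hS))/h$ tends to $S\,P(X_0=X_k)$ and is bounded in modulus by $2b\ell_kS$. Since $\sum\ell_k<\infty$, dominated convergence in (3), together with Lemma 4, gives the expansion.

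The expansion applies to $h_n$ because $h_n\to0$. Comparison with $h=0$ shows that $n^{1/3}h_n$ is bounded. Comparison with $h=yn^{-1/3}$ shows that each of its limit points minimizes $\beta y^4-\kappa\theta y$. ■

The variance expansion extends to $p$-dimensional marginals. Put $\mathbf X_k=(X_{k+1},\dots,X_{k+p})$. Let $\mathbf T,\mathbf T'$ be independent, centered, square integrable vectors with distribution function $\mathbf U$, and put $S_i=|T_i-T_i'|$. For a compactly supported weight $w\ge0$ of class $C^2$, define
$$\mathrm{IV}_{n,p}(h)=\int\operatorname{Var}\Big(\frac1n\sum_{k=1}^n\mathbf U\Big(\frac{\mathbf x-\mathbf X_k}h\Big)\Big)w(\mathbf x)\,d\mathbf x,\qquad W(\mathbf z)=\int_{\mathbf x\ge\mathbf z}w(\mathbf x)\,d\mathbf x,$$
and let $W_i=-\partial W/\partial z_i\ge0$.

**Theorem 6** *Suppose (C4) holds. As $n\to\infty$ and $h\to0$, we have $\mathrm{IV}_{n,p}(0)-\mathrm{IV}_{n,p}(h)=(\Theta+o(1))h/n$, where*
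$$\Theta=\sum_{i=1}^p\frac{\mathbb ES_i}2\sum_{k\in\mathbb Z}\mathbb E\big[W_i(\mathbf X_0\vee\mathbf X_k)\,1\{X_i=X_{k+i}\}\big].$$

**Proof:** The difference equals $n^{-1}\sum_{|k|<n}(1-|k|/n)g_k(h)$. Here $g_k(h)=\mathbb Eq_h(\mathbf X_0,\mathbf X_k)-\mathbb Eq_h(\mathbf X_0,\mathbf X')$, the vector $\mathbf X'$ is an independent copy of $\mathbf X_0$, and
$$q_h(\mathbf y,\mathbf z)=W(\mathbf y\vee\mathbf z)-\mathbb EW\big((\mathbf y+h\mathbf T)\vee(\mathbf z+h\mathbf T')\big).$$
Taylor's formula and the symmetry of $T_i-T_i'$ give, uniformly in $\mathbf y,\mathbf z$,
$$q_h(\mathbf y,\mathbf z)=\frac12\sum_iW_i(\mathbf y\vee\mathbf z)\,\mathbb E(hS_i-|y_i-z_i|)_++O(h^2).$$
So $g_k(h)/h$ tends to the contribution of lag $k$ to $\Theta$. By (2) and Lemma 3, we also have $|g_k(h)|\le C(\ell_kh+h^2)$.

For a second bound, put $\bar\ell_k=\max_{|j|<p}\ell_{k+j}$. The inequality of Lebowitz (1972) for associated variables states that
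$$0\le\operatorname{Cov}\big(1\{\mathbf X_0\le\mathbf x-\mathbf s\},1\{\mathbf X_k\le\mathbf x-\mathbf t\}\big)\le\sum_{i,j}H_{k+j-i}(x_i-s_i,x_j-t_j).$$
Integrate against $w$. Uniformly in $\mathbf s,\mathbf t$, a term with $i=j$ contributes at most $C\ell_k^2$, by Lemma 3, and a term with $i\ne j$ at most $Cc_{k+j-i}$. Now $g_k(h)$ is a difference of two averages of such integrals, so $|g_k(h)|\le C\bar\ell_k^{\,2}$.

Using the first bound for $h\le\bar\ell_k$ and the second otherwise, we get $|g_k(h)|/h\le C\bar\ell_k$. Dominated convergence completes the proof. ■

## 4. Slowly Decreasing Covariances

Define $r_n(a)=n^{-a/(2a+3)}$ for $1<a<3$, and $r_n(3)=(n^{-1}\log n)^{1/3}$.

**Theorem 7** *If $c_k=O(k^{-a})$ for some $1<a\le3$, then $h_n=O(r_n(a))$.*

**Proof:** Since $S$ has a bounded density and $\int_0^\infty R_k=c_k$, we have $0\le\mathbb ER_k(hS)\le Cc_k/h$. Together with Lemma 3, this gives
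$$|\mathbb ER_k(hS/2)-\mathbb ER_k(hS)|\le C\min(hc_k^{1/3},c_k/h).$$
For $h=h_n>0$, optimality gives $\mathrm{IB}(h)-\mathrm{IB}(h/2)\le\mathrm{IV}_n(h/2)-\mathrm{IV}_n(h)$. By Lemma 4 and (3), for large $n$,
$$nh^3\le C\sum_{k\ge0}\min(c_k^{1/3},c_k/h^2).$$
Split the sum at $k=h^{-3/a}$. It is $O(h^{1-3/a})$ if $a<3$, and $O(\log(1/h))$ if $a=3$. Solving for $h$ gives the result. ■

Our lower bounds rest on the quantity $Q_n(\tau)=\int_{-\tau}^\tau\operatorname{Var}\varphi_n(t)\,dt$.

**Lemma 8** *Suppose (C3) holds. There are $t_0,C_0>0$ such that $Q_n(t_0/h)>C_0h^2$ implies $h_n>h/2$.*

**Proof:** Since $|\psi(t)|^2=1-\sigma^2t^2+o(t^2)$, there is $t_0$ such that $|\psi(t/2)|^2-|\psi(t)|^2\ge\sigma^2t^2/2$ for $|t|\le t_0$. For $h'\le h/2$, (4), (C3) and Lemma 4 then give
$$\mathrm{MISE}_n(h')-\mathrm{MISE}_n(h)\ge\frac{\sigma^2h^2}{4\pi}Q_n(t_0/h)-\beta h^4.$$
Take $C_0=4\pi\beta/\sigma^2$. ■

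**Theorem 9** *Let $1<a\le3$, and let $F$ be as in (C1). There is a stationary associated sequence with marginal $F$ such that $c_k\asymp k^{-a}$, $P(X_0=X_k)\asymp k^{-a/3}$ and, for every kernel satisfying (C3), $h_n\asymp r_n(a)$.*

**Proof:** *Construction.* We place random bits at the nodes of a binary tree, as in the scrambling of Owen (1995), and let them change with time. To each binary word $v$ of length $j\ge0$ attach an independent stationary Markov chain $\{y_v(k)\}_k$ on $\{0,1\}$. At each step it keeps its value with probability $\rho_j=\exp(-2^{-3j/a})$, and otherwise it is replaced by a new fair bit. The chain can be written as $y_v(k)=1\{\zeta_k+\rho_jy_v(k-1)>(1+\rho_j)/2\}$ with independent uniform $\zeta_k$, so it is associated.

Follow the bits from the root, setting
$$d_{j+1}(k)=y_{d_1(k)\cdots d_j(k)}(k),\qquad Z_k=\sum_{j\ge1}2^{-j}d_j(k).$$
Each $Z_k$ is uniform on $[0,1]$. Raising bits can only raise the digit sequence in lexicographic order, so $\{Z_k\}$ is associated.

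*Ties and covariances.* Let $k\ge1$. The first $j$ digits at times $0$ and $k$ agree with probability $\pi_j=\prod_{i<j}(1+\rho_i^k)/2$. Digits in different positions are independent. Digits in position $j+1$ are correlated only when they are read at the same node. Hence
$$P(Z_0=Z_k)=\pi_\infty,\qquad\operatorname{Cov}(Z_0,Z_k)=\sum_{j\ge0}4^{-j-2}\pi_j\rho_j^k.$$
Choose $J$ with $2^{3J/a}\le k<2^{3(J+1)/a}$. For $j\le J$ we have $\rho_j^k\le\exp(-2^{3(J-j)/a})$, so $\pi_j\asymp2^{-j}$. Also $\pi_\infty/\pi_J\ge\prod_{j\ge J}\rho_j^{k/2}\ge c$. Thus $\pi_\infty\asymp k^{-a/3}$ and $\operatorname{Cov}(Z_0,Z_k)\le C8^{-J}\le Ck^{-a}$.

*The marginal.* As $f$ is continuous, $F^{-1}$ is Lipschitz on some interval $I=[\alpha,\alpha+\gamma]\subset(0,1)$ with $\gamma>0$. Take further independent uniform variables $\xi_k$. Put $X_k=F^{-1}(\alpha+\gamma Z_k)$ if $\xi_k\in I$, and $X_k=F^{-1}(\xi_k)$ otherwise. Then $X_k$ is nondecreasing in $(\xi_k,Z_k)$ and has distribution function $F$.

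Conditioning on $\{Z_k\}$ and using Hoeffding's identity, we get $c_k\le C\operatorname{Cov}(Z_0,Z_k)\le Ck^{-a}$. Moreover $P(X_0=X_k)=\gamma^2\pi_\infty$, so (1) gives $c_k\ge ck^{-a}$.

*The bandwidth.* Condition on the set of nodes whose bits are not replaced between times $0$ and $k$, and on the values of these bits. Then $X_0$ and $X_k$ are independent and identically distributed. Therefore
$$\chi_k(t):=\mathbb Ee^{it(X_0-X_k)}-|\varphi(t)|^2\ge0.$$
The Fejér kernel is nonnegative and $\int|\varphi|^2=2\pi b$, so
$$\int(1-|t|/\tau)_+\,\chi_k(t)\,dt\ge\tau P(X_0=X_k)-2\pi b.$$
For a small fixed $\varepsilon>0$, the right side is at least $c\tau k^{-a/3}$ when $1\le k\le\varepsilon\tau^{3/a}$. Now $\operatorname{Var}\varphi_n=n^{-1}\sum_{|k|<n}(1-|k|/n)\chi_k$, and all other lags may be discarded.

For large $\tau$ with $\tau^{3/a}\le n$, we obtain $Q_n(\tau)\ge c\tau^{3/a}/n$ if $a<3$, and $Q_n(\tau)\ge c\tau\log\tau/n$ if $a=3$. Lemma 8 therefore applies with $h$ a small multiple of $r_n(a)$. Theorem 7 gives the matching upper bound. ■

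## 5. The Smallest Optimal Bandwidth

So far, association has only increased the optimal bandwidth. We now show that it can also decrease it, and by how much.

**Theorem 10**

*(i) If (C3) holds and $F$ has compact support, then $h_n\ge cn^{-1/2}$ for all large $n$.*

*(ii) There are a stationary associated sequence, with a compactly supported $C^\infty$ density and $c_k\to0$, and integers $n_r\to\infty$, such that for every kernel satisfying (C2),*
$$h_{n_r}\le n_r^{-1/2+o(1)},\qquad\mathrm{MISE}_{n_r}(0)-\mathrm{MISE}_{n_r}(h_{n_r})\le n_r^{-2+o(1)}.$$

For (ii) we need samples that look locally like a lattice. We repeatedly replace the observations in a block by their ranks, using longer and longer blocks, so that lattices are merged as in the van der Corput sequence. Ranking is not monotone, since raising one observation lowers the ranks of others. We repair this by adding a linear function of the underlying randomness, in the spirit of the domination argument of Newman (1984). The correction is constant on each block, so the lattice survives.

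Smirnov and Vershynin (2026) showed, by other methods, that moving a small fraction of an independent sample can make its discrepancy small. Here the difficulty is to keep both stationarity and association.

Let $\omega=(\omega_t)_{t\in\mathbb Z}$ be i.i.d., each $\omega_t$ being a finite vector of independent bits. A *code* of radius $\rho$ is a sequence $D_k=D(\omega_{k-\rho},\dots,\omega_{k+\rho})$. It is *monotone* if the function $D$ is nondecreasing, and it is then stationary and associated. For a code with values in $[0,1]$, put
$$\delta(D)=\sup_{0\le x\le1}|P(D_0\le x)-x|>0.$$
For an interval $I\subset(0,1)$ of any type, let $u(I)$ be its distance from $\{0,1\}$. Call $I$ *short* if $|I|\le u(I)^2$.

**Proposition 11** *Let $D$ be a monotone code with values in $[0,1]$, and let $r\in\mathbb N$. Let $M$ be a sufficiently large integer and $n=M^r$. After adding bits at each site, there is a monotone code $D'$ with values in $[0,1]$ such that*

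*(i) $\mathbb E|D_0'-D_0|\le2\delta(D)$ and $\delta(D')\le n^{-40}$;*

*(ii) with probability at least $1-n^{-10}$, every short interval $I$ satisfies*
$$\big|\#\{1\le k\le n:D_k'\in I\}-n|I|\big|\le M^2.$$

We first describe the construction and then prove three lemmas. Put
$$J=81r,\qquad L=\lceil\log^2M\rceil,\qquad N_j=M^j,\qquad\Lambda_j=L^6N_j.$$
Write $x\preceq y$ if $x\le L^Cy$ with $C$ independent of $M$. An event is *overwhelming* if its complement has probability $O(M^{-q})$ for every $q$. Let $\bar x$ be the point of $[0,1]$ nearest to $x$. To avoid end effects, we work for now on a cycle of $2N_{J+2}+1$ sites. An *arc* is a set of at most $N_{J+1}$ consecutive sites.

*Level 0.* Let $G$ be the distribution function of $D_0$. Use $q=\lceil\log_2M\rceil$ new fair bits at site $k$ as the digits of a variable $V_k$, uniform on $\{i2^{-q}:1\le i\le2^q\}$. Set
$$Y_k^0=G(D_k-)+V_k\big(G(D_k)-G(D_k-)\big).$$
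This is a monotone code, and $|Y_k^0-D_k|\le\delta(D)$. Its distribution function $G_0$ has jumps at most $1/M$ and satisfies $G_0(Y_k^0)=Y_k^0$. Let $w_0(t)$ be the number of ones among the bits introduced so far at site $t$.

*Level $j$, for $1\le j\le J$.* Add bits $\eta_t^j$ equal to one with probability $1/N_j$, and call $t$ a *marker* if $\eta_t^j=1$. A marker is *active* if none of the preceding $N_j$ sites is a marker. A *block* $B$ runs from an active marker $e_B$ up to, but not including, the next one. Put
$$w_j(t)=w_{j-1}(t)+N_j^{1/2}\eta_t^j,\qquad\Sigma_j(k)=\sum_t\Big(1-\frac{|t-k|}{\Lambda_j}\Big)_+\big(w_j(t)-\mathbb Ew_j(t)\big).$$
On an overwhelming event, for all blocks and sites,
$$N_j\le|B|\le LN_j,\qquad|\Sigma_j(k)|\le L^5N_j^{1/2},\qquad|\Sigma_j(k)-\Sigma_j(k')|\le\tfrac14N_j^{1/2}\ \text{ if }|k-k'|\le LN_j.\tag{5}$$

To see the first claim, consider disjoint arcs of length $2N_j$. Independently, and with probability bounded below, each has no marker in its first half and some marker in its second half. Such an arc contains an active marker.

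For the other claims, note that $\operatorname{Var}w_j(t)=O(\log M)$ and $0\le w_j(t)\le2N_j^{1/2}$. By Bernstein's inequality, both $|\Sigma_j(k)|$ and $\Lambda_j|\Sigma_j(k+1)-\Sigma_j(k)|$ are at most $L^{9/2}N_j^{1/2}$ on an overwhelming event.

For $k\in B$, let $\operatorname{rk}_B(k)\in\{1,\dots,|B|\}$ be the rank of $Y_k^{j-1}$ within $B$, with ties broken by position in $B$. Define
$$Y_k^j=\frac{\operatorname{rk}_B(k)}{|B|}+\lambda_j\frac{\Sigma_j(e_B)}{N_j}\tag{6}$$
if $k$ lies in a block $B$ with $|B|\le LN_j$, and $Y_k^j=0$ otherwise. The numbers $1\le\lambda_j\preceq1$ are chosen in Lemma 13. Each $Y^j$ is a code of radius at most $2\Lambda_j$. Let $G_j$ be its marginal distribution function.

**Lemma 12** *For $0\le j\le J$ we have $\sup_x|G_j(x)-\bar x|\preceq N_j^{-1/2}$. On an overwhelming event, for all arcs $A$ and all $x$,*
$$\big|\#\{k\in A:Y_k^j\le x\}-|A|G_j(x)\big|\preceq(N_j+|A|)^{1/2},\tag{7}$$
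*and, if $j\ge1$, for all blocks $B$ of level $j$ and all $k\in B$,*
$$\big|\operatorname{rk}_B(k)/|B|-G_{j-1}(Y_k^{j-1})\big|\le\mu_jN_j^{-1/2}.\tag{8}$$
*Here $\mu_j\preceq1$ does not depend on $\lambda_j,\dots,\lambda_J$.*

**Proof:** The jumps of $G_j$ are $\preceq N_{j+1}^{-1/2}$. This is known for $j=0$. For $j\ge1$, on the event (5) an arc of length $N_j$ meets at most two blocks, and the values within a block are distinct. So the jumps are at most $3/N_j$.

We argue by induction on $j$. For $j\ge1$, (7) at level $j-1$ and the bound on the jumps give (8). By (5) and (6),
$$|Y_k^j-G_{j-1}(Y_k^{j-1})|\preceq N_j^{-1/2}.\tag{9}$$
The distribution function of $G_{j-1}(Y_0^{j-1})$ differs from $\bar x$ by at most the largest jump of $G_{j-1}$. So (9) gives the estimate for $G_j$. Combined with (7) at level $j-1$, it also gives (7) at level $j$ for $|A|\le10\Lambda_j$. Both conclusions are trivial for $j=0$.

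Cut a longer arc into pieces with lengths between $5\Lambda_j$ and $10\Lambda_j$. The centered counts on the odd pieces are independent, and so are those on the even pieces. In modulus, each is at most $10\Lambda_j$, and is $\preceq N_j^{1/2}$ on an overwhelming event. Truncation and Hoeffding's inequality give (7) for fixed $A$ and $x$. Finally, take a union bound over all arcs and over the quantiles of $G_j$ of orders $i/N_{J+1}$, together with their left limits. Monotonicity in $x$ gives (7) for all $x$. ■

Call $\omega$ *good* if (5), (7) and (8) hold at all levels. For good $\omega$, (6), (9) and Lemma 12 give
$$|Y_k^1-Y_k^0|\preceq M^{-1/2},\qquad|Y_k^j-Y_k^{j-1}|\preceq N_{j-1}^{-1/2}.\tag{10}$$

**Lemma 13** *One can choose $\lambda_j\preceq1$ and $\nu_j\preceq1$ with the following property. Let $\omega\le\omega'$ be good, and let $\Delta$ denote the increment from $\omega$ to $\omega'$. Then $\Delta Y_k^j\ge0$ for all $k$ and $0\le j\le J$. Moreover, for all arcs $A$ and all $x$,*
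$$\#\{k\in A:Y_k^j(\omega)\le x<Y_k^j(\omega')\}\le\nu_j\sum_{\operatorname{dist}(t,A)\le2\Lambda_j}\Delta w_j(t).\tag{11}$$

**Proof:** For $j=0$ take $\nu_0=2\rho+1$, where $\rho$ is the radius of $D$. Suppose the claim holds at level $j-1$. Write $N=N_j$ and choose $\lambda_j=\max(1,4\nu_{j-1},8\mu_j)$. This choice involves only lower levels, and the argument below uses goodness only up to level $j$.

Fix $k$, and let $B,B'$ be its blocks under $\omega,\omega'$.

*Case $B=B'$.* Suppose that $l$ is ranked below $k$ under $\omega$ and above $k$ under $\omega'$. With $x=Y_k^{j-1}(\omega)$, we have $Y_l^{j-1}(\omega)\le x\le Y_l^{j-1}(\omega')$. Also $\Delta Y_l^{j-1}>0$, since otherwise the same tie would be broken in two different ways. So $l$ is counted in (11) at level $j-1$, either at $x$ or just below $x$. The rank of $k$ therefore falls by at most $2\nu_{j-1}d$, where
$$d=\sum_{\operatorname{dist}(t,B)\le2\Lambda_{j-1}}\Delta w_{j-1}(t).$$
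All these sites have weight at least $1/2$ in $\Sigma_j(e_B)$, so $\Delta\Sigma_j(e_B)\ge d/2$. As $|B|\ge N$ and $\lambda_j\ge4\nu_{j-1}$, we get $\Delta Y_k^j\ge0$.

*Case $B\ne B'$.* There is a new marker of level $j$ within distance $2LN$ of $k$. Since $|e_B-e_{B'}|\le LN$, (5) gives
$$\Sigma_j(e_{B'};\omega')\ge\Sigma_j(e_{B'};\omega)+\tfrac12N^{1/2}\ge\Sigma_j(e_B;\omega)+\tfrac14N^{1/2}.$$
By (8) and $\Delta Y_k^{j-1}\ge0$, the first term of (6) falls by at most $2\mu_jN^{-1/2}$. As $\lambda_j\ge8\mu_j$, we again get $\Delta Y_k^j\ge0$.

It remains to prove (11). For a block $B$ of $\omega$, put $d_B=\sum_{|t-e_B|<\Lambda_j}\Delta w_j(t)$, which is either zero or at least one. Since all values move upward, the left side of (11) for $A=B$ equals the decrease of $\#\{k\in B:Y_k^j\le x\}$.

If $B$ is also a block of $\omega'$, the two sets of values are translates of one progression with step $1/|B|$. The translation is at most $\lambda_jd_B/N$, so the decrease is at most $\lceil L\lambda_jd_B\rceil\preceq d_B$. If $B$ is not a block of $\omega'$, a nearby new marker gives $d_B\ge N^{1/2}$, while (7), applied to both configurations, shows that the decrease is $\preceq N^{1/2}$.

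Now sum over the blocks that meet $A$. Each site contributes to at most $2L^6+1$ of the sums $d_B$, so (11) holds with some $\nu_j\preceq1$. ■

**Lemma 14** *If $\omega$ is good, $0\le j\le J$, $A$ is an arc with $|A|\le LN_{j+1}$ and $I$ is short, then*
$$\big|\#\{k\in A:Y_k^j\in I\}-|A||I|\big|\preceq M.$$

**Proof:** Call the left side the error of $A$. The case $j=0$ is trivial. Suppose the errors at level $j-1$ are at most $E\preceq M$, and put $u=u(I)$. The arc $A$ consists of at most $LM$ complete blocks of level $j$ and at most two partial blocks.

The values on a complete block $B$ are $z+i/|B|$, $1\le i\le|B|$, with $|z|\preceq N_j^{-1/2}$. If $u>|z|$, the error of $B$ is at most one. Otherwise $|B||I|\le|B|z^2\preceq1$, so the error is $\preceq1$. Thus the complete blocks contribute $\preceq M$.

Consider a partial block $A\cap B$. By (10), there is $\varepsilon\preceq N_{j-1}^{-1/2}$ that bounds $|z|$ and every $|Y_k^j-Y_k^{j-1}|$. The error of $A\cap B$ is at most $LN_ju^2+1$. This is $\preceq M$ unless
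$$u>2\varepsilon\quad\text{and}\quad N_ju^2>8(E+1),\tag{12}$$
so assume (12). Let $K=\{k\in B:Y_k^j\in I\}$. If $K$ is empty, then $|B||I|\le1$ and we are done.

Otherwise let $I'$ be the smallest closed interval containing $\{Y_k^{j-1}:k\in K\}$. Then $u(I')\ge u/2$, so $I'$ can be cut into $q=\lfloor4|I'|/u^2\rfloor+1$ short intervals. The set $K$ consists of consecutive ranks, so it contains every $k\in B$ with $Y_k^{j-1}$ in the interior of $I'$. The induction hypothesis, applied to $I'$ and to its interior, gives
$$\big|\#(K\cap A')-|A'||I'|\big|\le qE\quad\text{for every arc }A'\subset B.$$
Taking $A'=B$, we find $|B|\,\big||I'|-|I|\big|\le qE+1$. By (12),
$$(q-1)u^2/4\le|I'|\le u^2+qu^2/8,$$
so $q\le10$. Taking $A'=A\cap B$ now bounds its error by $20E+1$. ■

**Proof (of Proposition 11):** Define
$$D'(\omega)=\max\big\{\overline{Y_0^J(\omega'')}:\omega''\le\omega,\ \omega''\text{ good}\big\},$$
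with $\max\emptyset=0$. This function is nondecreasing, and by Lemma 13 it equals $\overline{Y_0^J(\omega)}$ for good $\omega$. Regarded as a function of $(\omega_t)_{|t|\le N_{J+2}}$, it defines a monotone code on $\mathbb Z$.

The local rule (6) also defines $Y^J$ on $\mathbb Z$, and $(Y_1^J,\dots,Y_n^J)$ has the same law as on the cycle. On an overwhelming event, $D_k'=\overline{Y_k^J}$ for $1\le k\le n$. So Lemma 14 gives (ii). Lemma 12 gives $\delta(D')\preceq n^{-81/2}$, and (10) gives $\mathbb E|D_0'-Y_0^0|\preceq M^{-1/2}$. Hence (i) holds for large $M$. ■

**Proof (of Theorem 10):** (i) For all small $t>0$, the function $\sin(tx)$ is increasing on the support of $F$. Association then gives $\operatorname{Var}\varphi_n(t)\ge n^{-1}\operatorname{Var}\sin(tX_0)$. So $Q_n(\tau)\ge c/n$ for $\tau\ge1$, and Lemma 8 applies with $h$ a small multiple of $n^{-1/2}$.

(ii) Start from $D^{(0)}=0$. Obtain $D^{(r)}$ from $D^{(r-1)}$ by Proposition 11, with $n_r=M_r^r$. Choose $M_r\to\infty$ so fast that $\delta(D^{(r)})\le\delta(D^{(r-1)})/2$ and $\log^4n_r\le M_r$. Then $D_k^{(r)}$ converges in $L^1$ to a limit $Z_k$, and
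$$\mathbb E|Z_k-D_k^{(r)}|\le4n_r^{-40}.$$
The sequence $\{Z_k\}$ is stationary and associated, with uniform marginal. Put $X_k=F^{-1}(Z_k)$, where
$$F(x)=\Big(1+\exp\Big(\frac1x-\frac1{1-x}\Big)\Big)^{-1},\qquad0<x<1.$$
This sequence is a bounded factor of an i.i.d. sequence, so $c_k\to0$.

Take $r$ large, and write $n=n_r$ and $M=M_r$. With probability at least $1-n^{-9}$, Proposition 11(ii) holds and $|Z_k-D_k^{(r)}|\le n^{-20}$ for $1\le k\le n$. On this event, every interval $I$ with $u=u(I)\ge n^{-5}$ satisfies
$$|e(I)|\le CM^2(1+|I|/u^2),\qquad\text{where }e(I)=\#\{1\le k\le n:Z_k\in I\}-n|I|.\tag{13}$$
To see this, enlarge or shrink $I$ by $n^{-20}$ and cut it into short intervals. The complementary event contributes at most one to $\mathbb Ee(I)^2$.

Let $0<s\le n^{-1/2}$ and $I=(F(x),F(x+s)]$. The function $v=\min(F,1-F)$ satisfies $|v'|=f\le2v(2+\log(1/v))^2$ almost everywhere on $(0,1)$. Thus $\log\max(v,n^{-5})$ has Lipschitz constant at most $C\log^2n$, and
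$$|I|\le Cn^{-1/2}\max(u,n^{-5})\log^2n.$$
We distinguish three cases.

- If $u\ge n^{-1/2}$, then (13) gives $\mathbb Ee(I)^2\le CM^4\log^4n$.
- If $n^{-5}\le u<n^{-1/2}$, the bound in (13) is at most $CM^2n^{-1/2}u^{-1}\log^2n$. Also $\mathbb E|e(I)|\le2n|I|\le Cn^{1/2}u\log^2n$. Multiplying gives $\mathbb Ee(I)^2\le CM^2\log^4n$.
- If $u<n^{-5}$, then $\mathbb Ee(I)^2\le n^2|I|\le1$.

Consequently,
$$\Gamma_n(s):=\int\operatorname{Var}\big(F_n(x+s)-F_n(x)\big)\,dx\le CM^5n^{-2},\qquad s\le n^{-1/2}.$$
By Minkowski's inequality $\Gamma_n^{1/2}$ is subadditive, so $\Gamma_n(s)\le CM^5n^{-2}(1+ns^2)$ for all $s\ge0$. From (2), (3) and optimality,
$$\mathrm{IB}(h_n)\le\mathrm{IV}_n(0)-\mathrm{IV}_n(h_n)=\tfrac12\mathbb E\,\Gamma_n(h_nS)\le CM^5n^{-2}(1+nh_n^2).$$
By Lemma 4, $y=nh_n^2$ satisfies $y^2\le CM^5(1+y)$, so $y\le CM^5=Cn^{5/r}$. Hence $h_n\le Cn^{-1/2+5/(2r)}$, and the reduction in error is at most $Cn^{-2+10/r}$. The constants do not depend on $r$, which proves (ii). ■

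**Remark 15** *We have not shown that the sequence in Theorem 10(ii) has summable covariances. Whether $h_n$ can be of smaller order than $n^{-1/3}$ under a prescribed bound $c_k=O(k^{-a})$, $1<a\le3$, is not decided here.*

## 6. Moving Minima

Azevedo and Oliveira (n.d.) simulate the sequence $X_i=\min(Y_i,\dots,Y_{i+m-1})$, with i.i.d. continuous $Y_i$. For $0<k<m$, the distribution function of $(X_0,X_k)$ has a kink along the diagonal, so the joint smoothness assumed in earlier work fails. Theorem 5 applies whenever the marginal satisfies (C1).

Almost surely, $X_0=X_k$ exactly when the minimum over the union of the two windows lies in their intersection. For $0\le k<m$ this has probability $(m-k)/(m+k)$. Hence
$$\theta=1+2\sum_{k=1}^{m-1}\frac{m-k}{m+k},$$
which is asymptotic to $(4\log2-2)m$ for large $m$. For each fixed $m$, the optimal bandwidth is of order $n^{-1/3}$. Its limiting ratio to the bandwidth for independent data is $\theta^{1/3}$, which is about $1.58$, $1.98$ and $4.26$ for $m=5$, $10$ and $100$.

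## Bibliography

Azevedo, C. and Oliveira, P. E. (n.d.). Simulation results of finite dimensional distributions of the empirical process. Manuscript.

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika*, **68**, 326–328.

Cai, Z. and Roussas, G. (1998). Efficient estimation of a distribution function under quadrant dependence. *Scand. J. Statist.*, **25**, 211–224.

Chacón, J. E., Monfort, P. and Tenreiro, C. (2014). Fourier methods for smooth distribution function estimation. *Statist. Probab. Lett.*, **84**, 223–230.

Demichev, V. (2014). An optimal estimate for the covariance of indicator functions of associated random variables. *Theory Probab. Appl.*, **58**, 675–683.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.*, **38**, 1466–1474.

Estévez, G. and Vieu, P. (2003). Nonparametric estimation under long memory dependence. *J. Nonparametr. Stat.*, **15**, 535–551.

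Hall, P., Lahiri, S. N. and Truong, Y. K. (1995). On bandwidth choice for density estimation with dependent data. *Ann. Statist.*, **23**, 2241–2263.

Jones, M. C. (1990). The performance of kernel density functions in kernel distribution function estimation. *Statist. Probab. Lett.*, **9**, 129–132.

Lebowitz, J. (1972). Bounds on the correlations and analyticity properties of ferromagnetic Ising spin systems. *Comm. Math. Phys.*, **28**, 313–321.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes–Monograph Series **5**, 127–140.

Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, Springer, 299–317.

Roussas, G. (1995). Asymptotic normality of a smooth estimate of a random field distribution function under association. *Statist. Probab. Lett.*, **24**, 77–90.

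Sköld, M. and Roberts, G. O. (2003). Density estimation for the Metropolis–Hastings algorithm. *Scand. J. Statist.*, **30**, 699–718.

Smirnov, G. and Vershynin, R. (2026). Random sets are close to low-discrepancy sets. arXiv:2607.12263.
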